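\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\A}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\begin{document}

\title{Error bounds and time horizons for the diffusion limit of Markov chains with log-linear interaction on a graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Puhalskii and Shcherbakov proved that birth-and-death processes with log-linear interaction of strength $1/n$ on a finite graph converge, after rescaling, to interacting reflected Ornstein--Uhlenbeck processes. We find the exact order of the error on $[0,T]$, measured by the truncated Wasserstein distance for the uniform norm. Let the graph be fixed and connected, and let the range of the components be large enough (possibly infinite). Until it reaches order one, the error is of order $\log(nT)/\sqrt n$ if the interaction matrix is negative definite and $T\ge1$; of order $\sqrt{T/n}$ if the interaction is cooperative and critical and $T\ge\log^5n$; and of order $e^{2\gamma T}/\sqrt n$ if the limit has growth rate $\gamma>0$ and $T\ge\gamma^{-1}\log\log n$. In these three regimes this determines exactly for how long the approximation is valid. For fixed $T\ge1$ and arbitrary interaction parameters the order is $1\wedge(\log(n|V|)/\sqrt n)$, uniformly over graphs of bounded degree with vertex set $V$.
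}
\end{abstract}

\section{Introduction}

The subject of this paper is a continuous time Markov chain (CTMC) formed by queues placed at the vertices of a finite graph. The logarithm of the arrival rate of a queue is a linear function of its own length and the lengths of its neighbours. Puhalskii and Shcherbakov~\cite{PS} proved a heavy traffic limit theorem for this chain. Their theorem asserts convergence in distribution, so it concerns a fixed graph and bounded time intervals, and it gives no rate.

We ask how large the error is, and how fast the time interval and the graph may grow before the approximation fails. We answer with upper and lower bounds that agree up to constant factors. The lower bounds hold for every coupling. The phase transition of the cooperative model turns out to govern the lifetime of the approximation: with scaling parameter $n$, it is $e^{o(\sqrt n)}$ below the critical point, $o(n)$ at it, and an explicit multiple of $\log n$ above it. The long time results also cover part of the competitive model; what remains is described in Section~\ref{problem}. The proofs use strong approximation, a comparison principle for reflected equations and a change of measure.

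\section{The model}\label{model}

Let $G=(V,E)$ be a finite undirected graph without loops, with degrees at most $\Delta$ and adjacency matrix $\A$. Let $\nu(G)$ be the largest eigenvalue of $\A$. Given $\alpha,\beta\in\R$, put
\[
\bH=\alpha\mathbf I+\beta\A,\qquad b(x)=\bH x,\qquad
\gamma=\alpha+\max(\beta,0)\,\nu(G).
\]
We call $\bH$ the interaction matrix. On $\R^V$ we write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm and $(\cdot,\cdot)$ for the scalar product. For a function of time, $f^*_T=\sup_{t\le T}|f(t)|$. Note that $|b(x)|\le K|x|$ with $K=1+|\alpha|+|\beta|\Delta$, and that $(x,\bH x)\le\gamma|x|_2^2$ for $x\in\R_+^V$.

Let $n\ge1$ and $N\in\{1,2,\dots,\infty\}$. The CTMC $Q^n=(Q^n_v,\,v\in V)$ has nonnegative integer components not exceeding $N$. The component $Q^n_v$ increases by one at rate $\exp(b_v(Q^n)/n)$ if $Q_v^n<N$, and decreases by one at rate $1$ if $Q^n_v>0$. Set
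\[
\eps=n^{-1/2},\qquad a=\eps N,\qquad X^n(t)=\eps Q^n(nt).
\]
Thus $X^n_v$ makes jumps $\eps$ and $-\eps$ within $[0,a]$ at rates $ne^{\eps b_v(X^n)}$ and $n$. The interaction is called cooperative if $\beta>0$ and competitive if $\beta<0$. If $N=\infty$, $\alpha<0$ and $G$ has an edge, the chain is positive recurrent exactly when $\beta$ is less than
\[
\beta_{cr}=-\alpha/\nu(G),
\]
see~\cite{JVS}. For $N=\infty$ the chain may explode.

The main theorem of~\cite{PS} states that, if $G$ is fixed, $N=N_n$, $N_n/\sqrt n\to\infty$, $N_n/n\to0$ and the initial states converge, then $X^n$ converges in distribution to a system of Ornstein--Uhlenbeck processes reflected at zero. Related weak limits for state-dependent networks are in~\cite{Yamada,MP,LP}, and a recent one for interacting systems in convex domains is in~\cite{TM}.

The closest quantitative results concern density dependent chains without reflection. Kurtz~\cite{Kurtz} combined random time changes with the Koml\'os--Major--Tusn\'ady (KMT) theorem~\cite{KMT} and obtained, in our scaling, an error $O(\log n/\sqrt n)$ in fixed dimension on a fixed interval. Prodhomme~\cite{Prod} concatenated such couplings and showed that near an exponentially stable equilibrium the Gaussian approximation lasts for a time $e^{o(\sqrt n)}$. Our upper bounds for fixed $T$ and in the stable regime adapt these two arguments. What we add there is reflection, uniformity in the graph and matching lower bounds; the latter use the long run argument of B\'artfai~\cite{Bartfai} and Erd\H os and R\'enyi~\cite{ER}.

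The critical and supercritical regimes are the main novelty. There the dynamics does not contract. We steer the diffusion towards the chain and pay for the steering in total variation. This device is the generalised coupling of~\cite{Hairer,KS}, which was applied to weak approximation of stochastic equations by Hamaguchi and Taguchi~\cite{HT}. At the critical point we use it with a gain tending to zero, which removes the logarithmic loss of the KMT theorem.

Section~\ref{main} describes the reflection map and states the results. The upper bounds are proved in Section~\ref{upper} and the lower bounds in Section~\ref{lower}. Section~\ref{problem} contains an open problem.

\section{Skorohod reflection and the main results}\label{main}

All paths are right-continuous with left limits. Let $\Gamma_a$ be the Skorohod map on $[0,a]$, or on $\R_+$ if $a=\infty$. Thus $\Gamma_a(\psi)=\psi+\phi-\varphi$ stays in this interval, where $\phi$ and $\varphi$ are nondecreasing and increase only when $\Gamma_a(\psi)$ is at $0$ and at $a$, respectively. By~\cite[Theorem 1.4 and Corollary 1.6]{KLRS},
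\begin{equation}\label{Gamma}
\big(\Gamma_a(\psi)-\Gamma_a(\psi')\big)^*_t\le4(\psi-\psi')^*_t .
\end{equation}
Hence, for $x\in[0,a]^V$ and an input $w$ with $w(0)=0$, the system
\[
y_v=\Gamma_a\Big(x_v+\int_0^\cdot b_v(y(s))\,ds+w_v\Big),\qquad v\in V,
\]
has a unique solution $y=\Phi_x(w)$. By Gronwall's inequality,
\begin{align}
\big(\Phi_x(w)-\Phi_{x'}(w')\big)^*_t&\le4e^{8Kt}\big(|x-x'|+(w-w')^*_t\big),\label{lip}\\
\big(\Phi_x(w)-x\big)^*_t&\le4e^{8Kt}\big(t|b(x)|+w^*_t\big).\label{move}
\end{align}
Both bounds remain true if $b$ is replaced by any $2K$-Lipschitz drift.

Let $y=\Phi_x(w)$ and $y'=\Phi_{x'}(w)$ have the same continuous input. Then $y-y'$ is continuous and of locally bounded variation, and the reflection terms can only decrease $|y_v-y'_v|$. Therefore, with $\mu$ the largest eigenvalue of $\bH$,
\begin{equation}\label{contr}
\begin{split}
|y(t)-y'(t)|_2&\le e^{\mu t}|x-x'|_2,\\
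|y_v(t)-y'_v(t)|&\le\sum_{u\in V}\big(e^{t(\alpha\mathbf I+|\beta|\A)}\big)_{vu}|x_u-x'_u|.
\end{split}
\end{equation}
The last matrix is nonnegative, with row sums at most $e^{(\alpha+|\beta|\Delta)t}$.

For connected $G$, let $\pi$ be the eigenvector of $\A$ for $\nu(G)$ with positive entries and $|\pi|_2=1$. If $\alpha<0$ and $\beta=\beta_{cr}$, then $\bH\pi=0$ and $\bH$ is negative definite on the orthogonal complement of $\pi$. In this case $\Phi_x$ is Lipschitz uniformly in time, by the following comparison property.

\begin{lemma}\label{comp}
Let $G$ be connected, $|V|\ge2$, $\alpha<0$, $\beta=\beta_{cr}$ and $a=\infty$. Let $w'=w+f-g$, where $f(0)=g(0)=0$ and all components of $g$ are nondecreasing on $[0,T]$. Then
\[
\Phi_x(w')_v(t)\le\Phi_x(w)_v(t)+Cf^*_T,\qquad v\in V,\ t\le T,
\]
where $C$ depends only on $G$.
\end{lemma}

\begin{proof}
Let $y=\Phi_x(w)$ and $y'=\Phi_x(w')$ have reflection terms $\phi$ and $\phi'$. The function $h(t)=f(t)+\int_0^t\bH e^{(t-s)\bH}f(s)\,ds$ solves $h=\int_0^\cdot\bH h\,ds+f$. Diagonalising $\bH$, whose eigenvalues are nonpositive, gives $h^*_T\le Cf^*_T$. Put $\kappa=h^*_T/\min_v\pi_v$. The function $z=y+h+\kappa\pi$ is nonnegative on $[0,T]$, and $q=y'-z$ satisfies
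\[
q=-\kappa\pi+\int_0^\cdot\bH q\,ds+\phi'-\phi-g .
\]
The term $\phi'_v$ increases only when $y'_v=0$, and then $q_v\le0$. Suppose that $q_v(t)>0$, and let $s=\sup\{s'\le t:q_v(s')\le0\}$. Since $q_v$ cannot jump upwards to a positive value, $q_v(s)\le0$. Moreover $q_v>0$ on $(s,t]$, so $\phi'_v(t)=\phi'_v(s)$. As $\beta>0$,
\[
q_v(t)\le\int_s^t(\bH q)_v\,ds'\le K\int_0^t\max_u q_u^+\,ds'.
\]
Gronwall's inequality gives $q\le0$, that is, $y'\le y+h+\kappa\pi$.
\end{proof}

Let $X^n(0)=x$ be deterministic, and let $B$ be a standard Brownian motion in $\R^V$. The approximating process is $X=\Phi_x(\sqrt2B)$, that is,
\[
dX_v=\big(\alpha X_v+\beta(\A X)_v\big)\,dt+\sqrt2\,dB_v+d\phi_v-d\varphi_v .
\]
For $a=\infty$ we have $\varphi=0$, and $X$ is the limit process of~\cite{PS}. The error of the approximation is
\[
\rho_n(T)=\inf\E\big[1\wedge(X^n-X)^*_T\big],
\]
where the infimum is over all couplings, and $(X^n-X)^*_T=\infty$ if the chain explodes by time $T$. Clearly $\rho_n$ is nondecreasing. Throughout, $|x|\le\bar x$ for a fixed number $\bar x$. The main result is the following.

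\begin{theorem}\label{the:1}
Let $G$ be connected. There are positive constants $c,C,n_0$, depending only on $G,\alpha,\beta,\bar x$, such that for $n\ge n_0$
\begin{equation}\label{order}
c\,(1\wedge r)\le\rho_n(T)\le C\,(1\wedge r)
\end{equation}
in each of the following cases, with $N=\infty$ allowed.
\begin{enumerate}
\item[1)] $\bH$ is negative definite, $N\ge\sqrt n$, $T\ge1$, and $r=\log(nT)/\sqrt n$.
\item[2)] $|V|\ge2$, $\alpha<0$, $\beta=\beta_{cr}$, $N\ge n$, $T\ge\log^5n$, and $r=\sqrt{T/n}$.
\item[3)] $\gamma>0$, $N\ge n^{3/4}$, $T\ge\gamma^{-1}\log\log n$, and $r=e^{2\gamma T}/\sqrt n$.
\end{enumerate}
\end{theorem}

For $|V|\ge2$, $\alpha<0$ and $\beta\ge0$ the three cases are $\beta<\beta_{cr}$, $\beta=\beta_{cr}$ and $\beta>\beta_{cr}$. Case~3 also contains all $\alpha>0$, whatever the value of $\beta$. The second theorem gives the dependence on the graph.

\begin{theorem}\label{the:2}
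Let $\alpha,\beta\in\R$ and $T\ge1$. There are positive constants $c,C,n_0$, depending only on $\alpha,\beta,\Delta,\bar x,T$, such that \eqref{order} holds with
\[
r=\log(n|V|T)/\sqrt n
\]
for all $n\ge n_0$, all $\sqrt n\le N\le\infty$ and all finite graphs with degrees at most $\Delta$. If $\alpha+|\beta|\Delta<0$, the constants can be chosen independently of $T$.
\end{theorem}

\begin{corollary}\label{cor}
(a) Let $G,\alpha,\beta$ and $N=N_n$ be as in case 1, 2 or 3 of Theorem~\ref{the:1}, and let $T_n\ge1$ be any sequence. Then $\rho_n(T_n)\to0$ if and only if, respectively,
\[
\log T_n=o(\sqrt n),\qquad T_n=o(n),\qquad T_n-\frac{\log n}{4\gamma}\to-\infty .
\]
(b) Fix $\alpha,\beta$ and $T\ge1$, and let $N_n\ge\sqrt n$. Along a sequence of graphs of bounded degree, $\rho_n(T)\to0$ if and only if $\log|V_n|=o(\sqrt n)$.

(c) The limit theorem of~\cite{PS} holds without the assumption $N_n/n\to0$.
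\end{corollary}

\begin{proof}
Parts (a) and (b) follow from the theorems and the monotonicity of $\rho_n$. For (c), Theorem~\ref{the:2} gives $\rho_n(T)\to0$ for each $T$. The diffusions with and without the upper barrier agree until a component reaches $a=N_n/\sqrt n\to\infty$, and by \eqref{lip} they depend continuously on the initial state.
\end{proof}

\section{The proof of the upper bounds}\label{upper}

From now on $n$ is large, $\ell=\log n$, and $c,C$ are positive constants which depend only on the parameters allowed in the statement being proved. We write $\|\cdot\|_p$ for the $L^p(\P)$ norm. We often use that the maximum of $m$ random variables has $L^p$ norm at most $m^{1/p}$ times the largest of their norms. Case numbers refer to Theorem~\ref{the:1}; note that $\gamma=0$ in case~2. The \emph{contractive cases} are case~1 and the case $\alpha+|\beta|\Delta<0$ of Theorem~\ref{the:2}.

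\begin{lemma}\label{mom}
(a) In the setting of Theorem~\ref{the:2} and in case 1, for all $v\in V$, $p\ge2$ and integers $0\le k\le T$,
\[
\Big\|\sup_{k\le t\le k+1}|b_v(X(t))|\Big\|_p\le C\sqrt p .
\]
(b) In cases 2 and 3 with $a=\infty$, let $Y=\Phi_x(\sqrt2B+\int_0^\cdot U\,ds)$, where $|U|\le C$ and $U$ is progressively measurable for a filtration in which $B$ is a Brownian motion. Then, for $p\ge2$ and $k\ge0$,
\[
\Big\|\sup_{k\le t\le k+1}|b(Y(t))|\Big\|_p\le C_pe^{\gamma k}.
\]
In case 3 the same bound holds for $Y$ in place of $b(Y)$.
\end{lemma}

\begin{proof}
(a) Let $m_k=\max_v\|X_v(k)\|_p$. Apply \eqref{Gamma} to each component, and then Gronwall's inequality to the function $t\mapsto\max_v\|\sup_{k\le s\le t}X_v(s)\|_p$. Its value at $k+1$ is at most $C(m_k+\sqrt p)$. Iteration proves (a) with a constant depending on $T$. If $\alpha+|\beta|\Delta<0$, compare $X$, using \eqref{contr}, with the solution started from $0$ at time $k$. This gives $m_{k+1}\le\vartheta m_k+C\sqrt p$ with $\vartheta<1$, so $m_k\le C\sqrt p$ for all $k$. In case~1 the same recursion holds for the $L^p$ norm of $|X(k)|_2$.

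(b) In case~3 put $y=Y$ and $\gamma'=\gamma$. In case~2 put $y=Y-(Y,\pi)\pi$, and let $\gamma'<0$ be the second largest eigenvalue of $\bH$. In both cases $b(Y)=\bH y$ and $(y,\bH y)\le\gamma'|y|_2^2$. Also $y_v\le0$ whenever $Y_v=0$, so reflection does not increase $|y|_2$. By It\^o's formula, $f(t)=\E(1+|y(t)|_2^2)^{p/2}$ satisfies
\[
f(t)-f(s)\le\int_s^t\big(p\gamma'f+C_pf^{1-1/p}\big)\,ds',\qquad s\le t .
\]
Hence $f(t)^{1/p}\le C_pe^{\gamma t}$. Now apply \eqref{move} from time $k$.
\end{proof}

In the setting of part (a), let $\emptyset\ne V'\subset V$ and $1\le T'\le T$ be such that $p=\log(n|V'|T')\le\sqrt n$. Markov's inequality gives
\begin{equation}\label{tail}
\P\Big(\max_{v\in V'}b_v(X)^*_{T'}>\frac1{2\eps}\Big)\le(C\eps\sqrt p)^p\le\eps^2 .
\end{equation}

Next we truncate the birth rates. Put
\[
\theta_v(y)=\tfrac12\vee\big(e^{\eps b_v(y)}\wedge2\big),\qquad b^n_v(y)=(\theta_v(y)-1)/\eps .
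\]
The drift $b^n$ is $2K$-Lipschitz, $|b^n_v|\le2|b_v|$, and
\begin{equation}\label{taylor}
|b^n_v-b_v|\le C\eps b_v^2,\qquad b_v^n-b_v\ge\tfrac14\eps b_v^2\quad\text{if }\ \eps|b_v|\le\log2 .
\end{equation}
Let $Z$ be the chain defined as $X^n$, but with upward rates $n\theta_v$, and let $\hat\rho_n(T)$ be the corresponding error. The two chains can be made to agree up to and including the first time at which $\eps|b|>\log2$. If this time is at most $T$ and $b(X)^*_T\le1/(2\eps)$, then both chains are at distance more than $1$ from $X$. A coupling of $X$ with either chain extends to the other by gluing. Thus
\begin{equation}\label{trunc}
|\rho_n(T)-\hat\rho_n(T)|\le\P\big(b(X)^*_T>1/(2\eps)\big).
\end{equation}

The next lemma is a version of Kurtz's coupling. Its bounds involve $b(x)$ rather than $x$, which is needed in case~2. The bound for the martingale error is only linear in $b(x)$, which is needed in case~3.

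\begin{lemma}\label{block}
Fix $T\ge1$. For every state $x$, without the restriction $|x|\le\bar x$, one can construct the chain $Z$ started at $x$, a standard Brownian motion $B$ and a mean zero process $\eta$ such that
\begin{equation}\label{rep}
Z=\Phi_x(\sqrt2B+\eta+R),\qquad R(t)=\int_0^t(b^n-b)(Z(s))\,ds,
\end{equation}
and, for all $p\ge\log(n|V|)$,
\begin{equation}\label{blockb}
\|\eta^*_T\|_p\le C\eps\big(p+\sqrt p\,|b(x)|\big),\qquad
\|R^*_T\|_p\le C\eps\big(p+|b(x)|^2\big).
\end{equation}
Here $C$ depends only on $K$ and $T$. With a constant depending also on $|V|$,
\begin{equation}\label{R6}
\|R^*_T\|_6\le C\eps\big(1+|b(x)|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $B^+,B^-$ be independent standard Brownian motions in $\R^V$. Put $\sqrt2B=B^+-B^-$, $X=\Phi_x(\sqrt2B)$ and
\[
\sigma_v(t)=\int_0^t\theta_v(X)\,ds,\qquad I_v(t)=\int_0^t\sqrt{\theta_v(X)}\,dB^+_v .
\]
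The continuous martingales $I_v,B^-_v$, $v\in V$, are orthogonal. By Knight's theorem \cite[Theorem V.1.9]{RY}, $I_v=W_v\circ\sigma_v$, where $W_v,B_v^-$, $v\in V$, are independent Brownian motions.

By the KMT theorem \cite[Chapter 7, Corollary 5.3]{EK}, a unit rate Poisson process $\Pi$ and a Brownian motion $W$ can be coupled so that
\[
\P\Big(\sup_{t\le S}|\Pi(t)-t-W(t)|>C\log S+z\Big)\le Ce^{-cz},\qquad S\ge1,\ z\ge0 .
\]
Sampling from the conditional law of $\Pi$ given $W$, we obtain independent Poisson processes $\Pi^\pm_v$ such that, with $P^\pm_v(t)=\eps(\Pi_v^\pm(nt)-nt)$,
\[
\kappa=(P^+-W)^*_{2T}+(P^--B^-)^*_{T}\quad\text{satisfies}\quad\|\kappa\|_p\le C\eps p .
\]
Define $Z$, jump by jump, by
\[
Z_v=\Gamma_a\big(x_v+\eps\Pi_v^+(n\sigma^n_v(\cdot))-\eps\Pi_v^-(n\,\cdot)\big),\qquad
\sigma_v^n(t)=\int_0^t\theta_v(Z)\,ds .
\]
Then $Z$ has the required law, and $M_v=P^+_v\circ\sigma^n_v-P^-_v$ has mean zero \cite[Chapter 6, Section 4]{EK}. The chain $Z$ solves the reflected equation with drift $b^n$ and input $M$. So \eqref{rep} holds with $\eta=M-\sqrt2B$, and
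\begin{equation}\label{dec}
\eta_v=(P_v^+-W_v)\circ\sigma_v^n+(W_v\circ\sigma^n_v-W_v\circ\sigma_v)+(I_v-B^+_v)-(P^-_v-B^-_v).
\end{equation}

Put $\bar b=b(X)^*_T$, $J=(I-B^+)^*_T$, $D=(Z-X)^*_T$ and
\[
\omega=\max_v\sup_{s,t\le2T}\frac{|W_v(t)-W_v(s)|}{\sqrt{|t-s|+\eps^2}} .
\]
We claim that
\begin{equation}\label{three}
\|\bar b\|_{2p}\le C(\sqrt p+|b(x)|),\qquad \|J\|_p\le C\eps\sqrt p\,\|\bar b\|_p,\qquad\|\omega\|_{2p}\le C\sqrt p .
\end{equation}
The first bound follows from \eqref{move}. For the second, $\langle I_v-B_v^+\rangle(T)\le C\eps^2\bar b^2$, and the upper constant in the Burkholder--Davis--Gundy inequality for continuous martingales is $O(\sqrt p)$, see~\cite{Davis}. For the third, round $s$ and $t$ down to the grid $\eps^2\Z$. This bounds $\omega$ by three times the maximum of at most $Cn^2|V|$ variables, each distributed as $|W_v(1)|$ or $(W_v)^*_1$.

The process $X$ solves the reflected equation with drift $b^n$ and input $\sqrt2B+\int_0^\cdot(b-b^n)(X)\,ds$. By \eqref{lip} and \eqref{taylor},
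\[
D\le C(\eta^*_T+\eps\bar b^2).
\]
Since $(\sigma^n-\sigma)^*_T\le C\eps D$, equation \eqref{dec} gives
\[
\eta^*_T\le\kappa+J+\omega\sqrt{C\eps D+\eps^2}
\le\kappa+J+C\eps\omega(1+\bar b)+C\omega\sqrt{\eps\eta^*_T}.
\]
The last term is at most $\eta^*_T/2+C\eps\omega^2$. Together with \eqref{three}, this proves the first bound in \eqref{blockb}. The second follows from $R^*_T\le C(\eps\bar b^2+D)$, which holds because $b^n-b$ is $3K$-Lipschitz.

Finally, \eqref{taylor} and \eqref{move} for the drift $b^n$ give $R^*_T\le C\eps(|b(x)|+M^*_T)^2$. For fixed $V$, the variable $M^*_T\le(P^+)^*_{2T}+(P^-)^*_T$ is bounded in $L^{12}$ uniformly in $n$. This proves \eqref{R6}.
\end{proof}

The upper bound of Theorem~\ref{the:2} with a constant depending on $T$ follows. Indeed, we may assume that $p=\log(n|V|T)\le\sqrt n$. Then \eqref{lip} and \eqref{blockb} give $\hat\rho_n(T)\le C\eps p$, and we apply \eqref{tail} and \eqref{trunc}.

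\medskip
For long intervals we apply Lemma~\ref{block} with $T=1$ successively on each $[k,k+1]$, starting from $Z(k)$ and using fresh randomness. This gives \eqref{rep} on $\R_+$. Let $\mathcal F_k$ be generated by the first $k$ steps. Then $B(k+\cdot)-B(k)$ is a Brownian motion independent of $\mathcal F_k$, so $B$ is a Brownian motion in the filtration $\mathcal G_t=\mathcal F_{\lfloor t\rfloor}\vee\sigma(B(s),s\le t)$. Also, $(\eta(k))_{k\ge0}$ is an $(\mathcal F_k)$-martingale.

In cases 2 and 3 we take $N=\infty$ until further notice. Choose a block length $L$ and a gain $g$ as follows:
\[
(L,g)=\begin{cases}(1,\,0)&\text{in the contractive cases},\\
(\lceil\ell^2\rceil,\,1/\lceil\ell^2\rceil)&\text{in case 2},\\
(1,\,K+1)&\text{in case 3}.\end{cases}
\]
On the $j$th block $[jL,(j+1)L]$, let $\tilde X^j$ be the diffusion driven by $B$ and started from $Z(jL)$ at time $jL$. Define $Y$, $U$ and $\tau$, successively on unit intervals, by
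\begin{gather*}
Y=\Phi_x\Big(\sqrt2B+\int_0^\cdot U\,ds\Big),\qquad
\tau=\min\{k\in\Z_+:|Z(k)-Y(k)|>1\},\\
U(t)=g\big(\tilde X^j(t)-Y(t)\big)\ind{t<\tau},\qquad jL\le t<(j+1)L .
\end{gather*}
On each unit interval this is a reflected equation with Lipschitz drift, and $Y$ and $U$ are $(\mathcal G_t)$-adapted. With $\xi=\eta+R$, put
\[
\zeta_j=\sup_{jL\le t\le(j+1)L}|\xi(t\wedge\tau)-\xi(jL\wedge\tau)|,\qquad\zeta=\max_{j<T/L}\zeta_j .
\]

\begin{lemma}\label{feedback}
With constants independent of $T$, we have $|U|\le C$, $\ 1\wedge(Z-Y)^*_T\le C\zeta$, and
\[
\hat\rho_n(T)\le C\,\E\zeta+Cg\Big(L\sum_{j<T/L}\E\zeta_j^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $|\cdot|_\circ$ be the maximum norm in the setting of Theorem~\ref{the:2}, and the Euclidean norm otherwise. Put $\delta_j=|Z(jL)-Y(jL)|_\circ\ind{jL<\tau}$. Let $jL<\tau$, and let $t\le\tau$ belong to the $j$th block. Then
\[
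|Z(t)-\tilde X^j(t)|_\circ\le C\zeta_j,\qquad
|\tilde X^j(t)-Y(t)|_\circ\le e^{-c(t-jL)/L}\delta_j .
\]
The first bound follows from \eqref{lip} if $L=1$, and from Lemma~\ref{comp}, used in both directions, in case~2. The second is \eqref{contr}, with $\mu$ replaced by $\mu-g$ because of the feedback; here $\mu=0$ in case~2 and $\mu\le K$ in case~3. Consequently $\delta_0=0$ and $\delta_{j+1}\le e^{-c}\delta_j+C\zeta_j$. It follows that $(Z-Y)^*_{T\wedge\tau}\le C\zeta$. If $\tau\le T$, the left side exceeds $1$, so in any event $1\wedge(Z-Y)^*_T\le C\zeta$.

On the $j$th block $|U|_\circ\le g\delta_j\le C$, and the recursion for $\delta_j$ gives
\[
\int_0^T|U|_2^2\,dt\le Cg^2L\sum_{j<T/L}\zeta_j^2 .
\]
By Girsanov's theorem there is a measure $\mathsf Q$ under which $B+\int_0^\cdot U\,ds/\sqrt2$ is a Brownian motion on $[0,T]$, and the relative entropy of $\P$ with respect to $\mathsf Q$ is $\frac14\E\int_0^T|U|_2^2\,dt$. Under $\mathsf Q$ the process $Y$ has the law of $X$. By Pinsker's inequality, on an extension of the original space there is a copy of $X$ which differs from $Y$ on $[0,T]$ with probability at most $(\frac18\E\int_0^T|U|^2_2\,dt)^{1/2}$. Coupling $Z$ with this copy proves the lemma.
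\end{proof}

It remains to estimate $\zeta_j$. Put
\[
\bar\eta_k=\ind{k<\tau}\sup_{k\le t\le k+1}|\eta(t)-\eta(k)|,
\]
and define $\bar R_k$ in the same way. On the event $\{k<\tau\}\in\mathcal F_k$ we have $|b(Z(k))|\le K+|b(Y(k))|$. So the moments of $\bar\eta_k$ and $\bar R_k$ are bounded by applying Lemma~\ref{block} conditionally on $\mathcal F_k$, and then Lemma~\ref{mom}.

\emph{The contractive cases.} Here $Y=X$, and we may assume $p=\log(n|V|T)\le\sqrt n$. Since $\|b(X(k))\|_{2p}\le C\sqrt p$, we get $\|\zeta_k\|_p\le C\eps p$ and $\E\zeta\le C\lceil T\rceil^{1/p}\eps p\le C\eps p$. Lemma~\ref{feedback}, \eqref{tail} and \eqref{trunc} give the upper bound.

\emph{Case 2.} We may assume $r=\eps\sqrt T\le1$. We have $\|\bar\eta_k\|_6\le C\eps\ell$ by \eqref{blockb} with $p=\log(n|V|)$, and $\|\bar R_k\|_6\le C\eps$ by \eqref{R6}. Apply Burkholder's inequality to the martingale $\eta(k\wedge\tau)$, and add the maximum of the $\bar\eta_k$ to cover noninteger times. For integers $k\ge0$ and $m\ge1$ this gives
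\begin{equation}\label{burk}
\Big\|\sup_{k\le t\le k+m}|\eta(t\wedge\tau)-\eta(k\wedge\tau)|\Big\|_6\le C\eps\ell\sqrt m .
\end{equation}
Hence $\|\zeta_j\|_6\le C\eps(\ell\sqrt L+L)\le C\eps L$. Since $T\ge\ell^5$,
\[
\|\zeta\|_6\le C\eps L(T/L)^{1/6}\le Cr,\qquad
g^2L\sum_{j<T/L}\E\zeta_j^2\le C\eps^2T=Cr^2 .
\]

\emph{Case 3.} We may assume $r=\eps e^{2\gamma T}\le1$, so that $T\le C\ell$. Now $\|\zeta_k\|_2\le C\eps(\ell+e^{2\gamma k})$. Since $e^{\gamma T}\ge\ell$,
\[
\E\zeta^2\le\sum_{k<T}\E\zeta_k^2\le C\eps^2(T\ell^2+e^{4\gamma T})\le Cr^2 .
\]

In cases 2 and 3, Lemma~\ref{feedback} and Markov's inequality now give
\begin{equation}\label{up}
\hat\rho_n(T)\le Cr,\qquad\P\big((Z-Y)^*_T\ge1\big)\le Cr^2 .
\end{equation}
By Lemma~\ref{mom}(b) with $p=4$,
\begin{equation}\label{tail2}
\P\big(b(Y)^*_T>1/(2\eps)\big)\le C\eps^4\sum_{k\le T}e^{4\gamma k}\le Cr^2,
\end{equation}
and the same holds for $X$. So the right side of \eqref{trunc} is at most $Cr^2$.

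Finally we restore a finite $N$. Let $X$ still be the diffusion without an upper barrier. The processes with and without the barrier can be made to agree until a component reaches $a$. Arguing as for \eqref{trunc}, we see that the barrier changes $\rho_n(T)$ by at most $\P(X^*_T\ge a-1)$. In case~2, Lemma~\ref{comp} and \eqref{contr} give
\begin{equation}\label{sqrtT}
X^*_T\le|x|_2+CB^*_T,
\end{equation}
so this probability is at most $CT/a^2\le Cr^2$. In case~3 it is at most $Ce^{4\gamma T}/a^4\le Cr^2$, by Lemma~\ref{mom}(b). Thus, for every admissible $N$, and with $\hat\rho_n$ computed for $N=\infty$,
\begin{equation}\label{reduce}
|\rho_n(T)-\hat\rho_n(T)|\le Cr^2\qquad\text{in cases 2 and 3, if } r\le1 .
\end{equation}
With \eqref{up}, this completes the proof of all the upper bounds.

\section{The proof of the lower bounds}\label{lower}

The first obstruction is that somewhere in space and time the chain makes a run of jumps which is too steep for the diffusion.

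\begin{lemma}\label{runs}
The lower bounds of Theorem~\ref{the:2} and of case 1 hold.
\end{lemma}

\begin{proof}
Choose $V'\subset V$ and $T'\in[1,T]$ such that $p=\log(n|V'|T')$ satisfies
\[
\tfrac12\big(\sqrt n\wedge\log(n|V|T)\big)\le p\le\sqrt n .
\]
Fix $s\in(0,1/8]$ so small that $\Lambda=2\log(2/s)$ satisfies $1/(1024s)\ge8\Lambda$. Put $m=\lfloor p/(2\Lambda)\rfloor$, so that $p/(4\Lambda)\le m\le N$.

Construct $Q^n$ from independent Poisson processes as follows. Each vertex $v$ has death marks at rate $1$, and birth marks $(t,z)$ of unit intensity on $\R_+^2$. A birth mark is accepted if $z\le\exp(b_v(Q^n(t-))/n)$ and $Q^n_v(t-)<N$. Divide $[0,nT']$ into consecutive pairs of intervals $I,I'$, each of length $sm$, discarding the remainder. The number of triples $(v,I,I')$ with $v\in V'$ lies between $e^p/p$ and $e^p$. Call a triple successful if at $v$
\begin{itemize}
\item $I$ contains at least $m$ birth marks with $z\le1/2$ and no death marks;
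\item $I'$ contains at least $m$ death marks and no birth marks with $z\le2$.
\end{itemize}
These events are independent. As $m!\le m^m$, each has probability at least $(s^2e^{-9s/2}/2)^m\ge e^{-\Lambda m}\ge e^{-p/2}$. So a successful triple exists with probability tending to one. In that event at least one of the following holds for the path of $X^n$:
\begin{enumerate}
\item[(i)] it explodes by time $T'$;
\item[(ii)] $\eps\, b_v(X^n)^*_{T'}>\log2$ for some $v\in V'$;
\item[(iii)] for some triple, $X^n_v$ decreases by at least $\eps m$ over $I'/n$.
\end{enumerate}
Indeed, if (i) and (ii) fail, then for a successful triple $Q^n_v\ge m$ at the end of $I$, and $Q^n_v$ decreases by at least $m$ over $I'$.

By \eqref{tail}, with probability tending to one, $b_v(X)^*_{T'}\le1/(2\eps)$ for all $v\in V'$. By \eqref{Gamma}, the change of $X_v$ over $I'/n=[t,t+\eps^2sm]$ is then at most
\[
2\eps sm+4\sqrt2\sup_{t'\in I'/n}|B_v(t')-B_v(t)| .
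\]
The first term is at most $\eps m/4$. The second exceeds $\eps m/4$ with probability at most $2e^{-m/(1024s)}\le2e^{-2p}$. Hence, with probability tending to one, the change is at most $\eps m/2$ for all triples. For such a path of $X$, each of (i)--(iii) implies $1\wedge(X^n-X)^*_T\ge\eps m/4$. The events considered depend on one process at a time, so this applies to every coupling. Thus $\rho_n(T)\ge\eps m/8\ge c\eps p$.
\end{proof}

In cases 2 and 3 the obstruction is the positive second order drift in \eqref{taylor}. It suffices to find $c,r_0>0$ such that, for $N=\infty$,
\begin{equation}\label{goal}
\hat\rho_n(T)\ge cr\qquad\text{whenever } r\le r_0 .
\end{equation}
Indeed, after decreasing $r_0$, \eqref{reduce} transfers this bound to $\rho_n$. If $r>r_0$, we use monotonicity and the smaller horizon at which $r=r_0$, which is admissible for large $n$.

To prove \eqref{goal} we use that a functional $F$ of paths on $[0,T]$, bounded by $C$ and $C$-Lipschitz in the uniform norm, satisfies
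\begin{equation}\label{dual}
|\E F(Z)-\E F(X)|\le2C\hat\rho_n(T).
\end{equation}
We work with the construction preceding Lemma~\ref{feedback}, and take $X=\Phi_x(\sqrt2B)$ with the same $B$. Asymptotic notation refers to $n\to\infty$ and is uniform in the admissible $x$ and $T$; $O_\P$ and $o_\P$ denote orders in probability.

\begin{lemma}
The bound \eqref{goal} holds in case 2.
\end{lemma}

\begin{proof}
Since $\bH\pi=0$,
\[
S(t):=(\pi,X(t))=S(0)+\sqrt2(\pi,B(t))+(\pi,\phi(t)).
\]
By \eqref{sqrtT}, $S(T)=O_\P(\sqrt T)$, and hence $|\phi(T)|=O_\P(\sqrt T)$. By Lemma~\ref{mom}(b), $b(X)^*_T=O_\P(T^{1/4})$. It\^o's formula gives
\[
\tfrac12\,d(X,\bH X)=\big(|b(X)|_2^2+\alpha|V|\big)\,dt+\sqrt2\,(b(X),dB)+(b(X),d\phi).
\]
Integrate over $[T/2,T]$. The left side is $O_\P(1)$, because $|(y,\bH y)|\le C|b(y)|^2$. The stochastic integral is $O_\P(\sqrt T)$, and the last term is $O_\P(T^{3/4})$. Therefore
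\[
\Psi(X)=\sqrt{|\alpha||V|}+o_\P(1),\quad\text{where}\quad
\Psi(y)=\Big(\frac2T\int_{T/2}^T|b(y)|_2^2\,dt\Big)^{1/2}.
\]
The functional $\Psi$ is $C$-Lipschitz. So \eqref{up} shows that $\Psi(Z)\ge\frac12\sqrt{|\alpha||V|}$ with probability at least $1-Cr_0-o(1)$.

By Brownian scaling, the event that $\sqrt2(\pi,B)\ge\sqrt T$ throughout $[T/2,T]$ has a fixed positive probability. On this event $S\ge\sqrt T$ on $[T/2,T]$. Moreover, $(X-S\pi)^*_T\le Cb(X)^*_T=o_\P(\sqrt T)$. We can therefore fix $A$ large and $r_0$ small so that
\[
\Omega_1=\Big\{\min_v\inf_{T/2\le t\le T}X_v(t)>0,\ \ S(T)\le A\sqrt T,\ \ \Psi(Z)\ge\tfrac12\sqrt{|\alpha||V|}\Big\}
\]
has probability bounded below by a positive constant.

Let $\Omega_0=\{(Z-Y)^*_T<1,\ b(Y)^*_T\le1/(2\eps)\}$. By \eqref{up} and \eqref{tail2}, $\P(\Omega_0^c)\le Cr^2$. On $\Omega_0$ we have $\tau>T$ and $\eps\,b(Z)^*_T\le\log2$, so $dR_v/dt\ge\eps b_v(Z)^2/4$ on $[0,T]$. Lemma~\ref{comp} then gives
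\[
(\pi,Z(t))\ge S(t)-C\eta^*_{T\wedge\tau},\qquad t\le T .
\]
On $\Omega_0\cap\Omega_1$ the process $X$ is not reflected during $[T/2,T]$, and $(\pi,R)$ increases by at least $c\eps T$ over this interval. Reflection of $Z$ only increases $(\pi,Z)$. Using the last display at $t=T/2$, we get on this event
\[
(\pi,Z(T))\ge S(T)+c\eps T-C\eta^*_{T\wedge\tau}.
\]
Take $F(y)=\min\{(\pi,y(T))/\sqrt T,\,A+1\}$ on nonnegative paths. The last two displays and \eqref{burk} yield
\[
\E F(Z)-\E F(X)\ge(1\wedge cr)\,\P(\Omega_0\cap\Omega_1)-C\eps\ell-Cr^2 .
\]
Since $\eps\ell=o(r)$, \eqref{goal} follows from \eqref{dual} for small $r_0$.
\end{proof}

For case~3 we first check that the drift does grow at rate $\gamma$.

\begin{lemma}\label{growth}
Let $\gamma>0$ and $a=\infty$. There is $c>0$ such that $\P(\max_vb_v(X(t))\ge ce^{\gamma t})\ge c$ for all $t\ge1$.
\end{lemma}

\begin{proof}
If $\beta\ge0$, then $\bH\pi=\gamma\pi$, and
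\[
(\pi,b(X(t)))=\gamma(\pi,X(t))\ge\gamma\sqrt2\int_0^te^{\gamma(t-s)}\,d(\pi,B(s)).
\]
The right side is centred Gaussian with standard deviation at least $ce^{\gamma t}$, which proves the claim.

Let $\beta<0$, so that $\gamma=\alpha$. Fix a vertex $v$ and a large constant $A$. Consider the straight path, run in unit time, from $x$ to the point whose $v$th coordinate is $A+1$ and whose other coordinates vanish. It equals $\Phi_x(w)$ for an input $w$ whose derivative is bounded uniformly in $|x|\le\bar x$. By \eqref{lip} and the Cameron--Martin theorem, with probability bounded away from zero we have $X_v(1)\ge A$ and $X_u(1)\le1$ for $u\ne v$.

Restart time from such a state. With a fixed positive probability, $\sqrt2|B(t)|\le(1+t)/2$ for all $t\ge0$. On this event let $t_0$ be the first time at which $X_u(t)=3(1+t)$ for a neighbour $u$ of $v$. For $t\le t_0$, variation of constants gives $X_v(t)\ge(A-C)e^{\alpha t}$, with $C$ independent of $A$. If $A$ is large, then for each neighbour $u$ and $t\le t_0$,
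\[
b_u(X(t))\le3\alpha(1+t)-|\beta|(A-C)e^{\alpha t}<0,
\]
and hence $X_u(t)\le1+\sup_{s\le t}\sqrt2|B_u(t)-B_u(s)|\le2+t$. So $t_0=\infty$. For large $A$ it follows that $b_v(X(t))\ge\alpha(A-C)e^{\alpha t}-3|\beta|\Delta(1+t)\ge e^{\alpha t}$ for all $t$.
\end{proof}

\begin{lemma}
The bound \eqref{goal} holds in case 3.
\end{lemma}

\begin{proof}
Put $\Theta=e^{\gamma T}$ and $k=\lfloor T\rfloor-1$, so that $r=\eps\Theta^2$ and $\ell\le\Theta\le\eps^{-1/2}$. By Lemmas~\ref{growth} and~\ref{mom}(b), there are constants $c_0,A>0$ and a vertex $v$ such that
\[
\P\big(b_v(X(k))\ge2c_0\Theta,\ |X(k)|\le A\Theta\big)\ge2c_0 .
\]
Let $\chi:\R^V\to[0,1]$ be a $C$-Lipschitz function which equals $1$ on $\{b_v(y)\ge2c_0,\ |y|\le A\}$ and vanishes outside $\{b_v(y)\ge c_0,\ |y|\le2A\}$. By \eqref{up} and \eqref{dual}, $\E\chi(Z(k)/\Theta)\ge c_0$ if $r_0$ is small. For a constant $h\in(0,1/2)$ define
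\begin{gather*}
\Xi(y)=y_v(k+2h)-y_v(k+h)-\int_{k+h}^{k+2h}b_v(y(t))\,dt,\\
F(y)=\chi(y(k)/\Theta)\tanh\Xi(y).
\end{gather*}
The functional $F$ is bounded by $1$ and $C$-Lipschitz.

Let $(y,w)$ be either $(X,\sqrt2B)$ or $(Z,\sqrt2B+\eta)$. Then $y$ solves the reflected equation with input $w$ and drift $b$ or $b^n$, respectively. Suppose that $\chi(y(k)/\Theta)>0$ and
\begin{equation}\label{quiet}
\sup_{k\le t\le k+1}|w(t)-w(k)|\le\Theta^{3/4}.
\end{equation}
By \eqref{move}, $|y(t)-y(k)|\le C(h\Theta+\Theta^{3/4})$ on $[k,k+2h]$. Fix $h$ so small that, for large $n$, this implies $c_0\Theta/2\le b_v(y)\le C\Theta$ on that interval. Then $\eps b_v(y)\le\log2$, so by \eqref{taylor} the drift of $y_v$ is at least $c_0\Theta/2$ for either process. Hence $y_v\ge hc_0\Theta/2-\Theta^{3/4}>0$ on $[k+h,k+2h]$, and $y_v$ is not reflected there. Put
\[
\mathcal N=\sqrt2\big(B_v(k+2h)-B_v(k+h)\big),\qquad
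\bar\eta=\sup_{k\le t\le k+1}|\eta(t)-\eta(k)|.
\]
Using \eqref{taylor} once more, we obtain, respectively,
\[
\Xi(X)=\mathcal N,\qquad\Xi(Z)\ge\mathcal N+c_1r-2\bar\eta,\qquad c_1=hc_0^2/16 .
\]

On $\{\chi(Z(k)/\Theta)>0\}$, Lemma~\ref{block} gives
\[
\E(\bar\eta\mid\mathcal F_k)\le C\eps(\ell+\sqrt\ell\,\Theta)=o(r).
\]
The probability that $\sqrt2B$ moves by more than $\Theta^{3/4}-1$ on $[k,k+1]$ is at most $Ce^{-c\ell^{3/2}}=o(r)$. So for either process, on $\{\chi(y(k)/\Theta)>0\}$, the conditional probability that \eqref{quiet} fails is $o(r)$. The variable $\mathcal N$ is centred Gaussian with variance $2h$ and is independent of $\mathcal F_k$. Since $\tanh$ is odd, increasing and $1$-Lipschitz,
\[
\E F(X)=o(r),\qquad\E F(Z)\ge c_0\,\E\tanh(\mathcal N+c_1r)-o(r)\ge cr .
\]
Now \eqref{dual} gives \eqref{goal}.
\end{proof}

Theorems~\ref{the:1} and~\ref{the:2} are proved.

\section{Open problem}\label{problem}

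Apart from the case $\bH=0$ of independent reflected random walks, the parameters not covered by Theorem~\ref{the:1} are those with $\alpha\le0$ and $\beta<0$ for which $\bH$ is not negative definite. Theorem~\ref{the:2} gives the order of the error for them on fixed intervals, but we have not determined the time horizon.

Suppose that $\alpha<0$ and $N=\infty$. Then $\gamma<0$, so the proof of Lemma~\ref{mom}(b) gives moments that are bounded in time. The upper bound argument of case~3 then yields $\rho_n(T)\le C\sqrt{T/n}\,\log n$ for $T\ge1$. We conjecture that the true horizon is $e^{o(\sqrt n)}$, as in case~1. The difficulty is that $\bH$ may have expanding directions inside the orthant, although the process is stable. For $\alpha=0$ and $\beta<0$ we have no conjecture.

\end{document}
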